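# PARAMETER IMPORTANCE VIA EXTENDED FAST: INCONSISTENCY OF THE STANDARD FREQUENCIES AND THE BEST ATTAINABLE RATE FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Importance-driven calibration ranks the parameters of a computer model by total sensitivity indices, which it computes from a surrogate with the extended Fourier amplitude sensitivity test (extended FAST). A surrogate is cheap to evaluate, so one might expect more evaluations to remove the error of this step. We examine this expectation for $D\ge3$ independent uniform parameters. Under the standard frequency rule, with a fixed interference factor and fixed phases, the designs for all sample sizes lie on one finite union of line segments. For one smooth loss, the rule gives index one to every inert parameter and zero to the only influential parameter at all large sample sizes. We then allow arbitrary frequencies, phases and spectral cut-off. For fixed $D$ and functions with bounded mixed second derivatives, the smallest worst-case error from $N$ evaluations has exact order $N^{-12(D-1)/(13D-19)}$, with no logarithmic factor. A simple random choice of frequencies attains this order. With independent uniform phases, the lower bound already holds in root mean square on four fixed polynomials.

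*Key words and phrases.* Fourier amplitude sensitivity test, lattice rule, minimax rate, parameter calibration, total sensitivity index.

## 1. Introduction.

Computer models often have dozens of parameters, of which only a few affect the fit to field data. Jeong and Byon (2026) exploit this structure in their calibration method, Ex-Sliced-Calib. Each round fits a Gaussian process surrogate to the loss and computes its total sensitivity indices. These indices serve as rewards for a bandit that selects the parameters to optimize. They also supply the explanation reported to the user.

The indices are computed by extended FAST (Saltelli, Tarantola and Chan (1999)). This method makes one parameter oscillate quickly and all the others slowly. It then attributes to the fast parameter all output variance above a cut-off frequency. We ask whether the result converges to the total index as the number of evaluations grows, and how quickly it can converge if the frequencies are chosen as well as possible.

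For the standard frequency rule, convergence can fail. Additional evaluations place more points on the same finitely many line segments, and the estimated importances can be exactly the reverse of the true ones (Theorem 4.1).

Our main result concerns arbitrary frequencies, phases and cut-offs. For fixed $D\ge3$ and functions with bounded mixed second derivatives, the best worst-case error from $N$ evaluations has order $N^{-\gamma_D}$ (Theorem 4.3), where

$$
\gamma_D=\frac{12(D-1)}{13D-19},\qquad\text{equivalently}\qquad \frac1{\gamma_D}=\frac13+\frac14+\frac{D-2}{2(D-1)}. \tag{1}
$$

The three summands are the costs of controlling three different errors. The exponent is below one for $D\ge8$, whereas a pick-freeze estimator attains every exponent below two on the same class. With independent uniform phases, neither additional smoothness nor resampling of the curve improves the exponent (Theorem 4.4). Effect sparsity does improve it (Corollary 4.5).

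Section 2 describes the observation behind the question, and Section 3 discusses earlier work. Section 4 states the results, Section 5 gives exactly computed examples, and Section 6 concludes. The proofs are in the Supplementary Material at the end.

## 2. Motivating observation.

The first two numerical examples of Jeong and Byon (2026) have 30 parameters, 28 of which do not enter the model. Table 4 of their supplement reports the final importance estimates. The inert parameters receive 0.37–0.39 in one example and 0.29–0.32 in the other. The influential parameters receive 0.48–0.54.

Such a floor could come from the surrogate, from extended FAST, or from both. The article does not report the frequencies used, and we do not claim to identify the cause of these particular numbers. We isolate the second source by treating the function passed to extended FAST as exact. Any bias that remains matters for calibration, because averaging rewards over rounds does not remove it.

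## 3. Literature review.

FAST originates with Cukier et al. (1973). Cukier, Schaibly and Shuler (1975) analyzed its interference and aliasing errors. Saltelli, Tarantola and Chan (1999) introduced the extension to total indices, together with the arcsine search curve and resampling by random phases. They treat harmonics beyond a fixed order as negligible, so some truncation bias is to be expected. Marino et al. (2008) observed that extended FAST gives small nonzero indices to inert parameters and proposed a dummy parameter as a baseline. Xu and Gertner (2011) compared the errors of several FAST sampling schemes.

The closest theoretical work is Tissot and Prieur (2012). They interpret classical FAST as cubature on a cyclic subgroup of the torus and obtain convergence rates from the theory of lattice rules. We adopt their viewpoint. The additional difficulty in extended FAST is that the cut-off forces all but one of the frequencies to be small, which excludes the usual good lattice rules. To our knowledge, the optimal rate under this constraint has not been determined before. Recent comparisons and limit theorems concern other estimators, such as pick-freeze and rank estimators (Puy et al. (2022), Chhaibi, Gamboa and Pellegrini (2026)).

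The arcsine curve is the tent transformation of quasi-Monte Carlo integration (Hickernell (2002), Dick, Nuyens and Pillichshammer (2014)). Goda, Suzuki and Yoshiki (2019) prove that, for every $\eta>0$, suitable tent-transformed lattice rules have worst-case error $O(N^{-2+\eta})$ on the Sobolev space of dominating mixed smoothness two. This is our benchmark.

Our proofs borrow several classical devices. These are Dirichlet's approximation theorem, the pigeonhole lemma of Siegel (1929), test functions that vanish on a design, and a random number of lattice points (Bakhvalov (1961), Kritzer et al. (2019)).

## 4. Methodology.

### 4.1. Problem formulation.

Let $\theta$ be uniform on $[0,1]^D$, where $D\ge3$, and fix a parameter $k$. For a nonconstant function $f$, the total sensitivity index is

$$
T_k(f)=\frac{U(f)}{V(f)},\qquad U(f)=E[\operatorname{Var}(f(\theta)\mid\theta_{-k})],\qquad V(f)=\operatorname{Var}f(\theta).
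$$

Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. Put $\mathrm e(u)=\exp(2\pi\mathrm iu)$ and $\psi(u)=2\langle u\rangle$, with $\psi$ acting on vectors coordinatewise. The usual search curve is $1/2+\pi^{-1}\arcsin(\sin2\pi u)=\psi(u+1/4)$.

A *design* $\mathcal D=(n,\omega,\varphi,\beta)$ consists of a sample size $n$, frequencies $\omega\in\mathbb Z^D$, phases $\varphi\in[0,1)^D$ and a cut-off $\beta\ge0$. Its nodes and discrete Fourier coefficients are

$$
\theta^{(t)}=\psi(t\omega/n+\varphi),\qquad c_p=\frac1n\sum_{t=0}^{n-1}f(\theta^{(t)})\,\mathrm e(-pt/n),\qquad 0\le t,p<n.
$$

The extended FAST estimator is

$$
\hat T_k=\frac{\hat U}{\hat V},\qquad \hat U=\sum_{\langle p/n\rangle>\beta}|c_p|^2,\qquad \hat V=\sum_{p\ne0}|c_p|^2, \tag{2}
$$

with $0/0=0$. Each $k$ has its own design, and we count evaluations per index.

Let $\mathcal F$ consist of the nonconstant functions whose derivatives $\partial^\nu f$, $\nu\in\{0,1,2\}^D$, are continuous on the cube. Let $\|f\|$ be the largest supremum norm of these derivatives. The class contains nonconstant kriging means with squared exponential or tensor-product Matérn 5/2 kernels. We measure a design by

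$$
\mathcal E_k(\mathcal D)=\sup_{f\in\mathcal F}\frac{V(f)}{\|f\|^2}\,|\hat T_k(f)-T_k(f)|\ \le 1 . \tag{3}
$$

The factor $V(f)/\|f\|^2$ measures smoothness relative to the size of the signal. Without it, functions that vanish at the nodes would defeat every design.

### 4.2. The standard frequency rule.

Let $M\ge1$ be an integer, called the interference factor, and let $n>4M^2(D-1)$. The *standard rule* sets

$$
\omega_k=\Big\lfloor\frac{n-1}{2M}\Big\rfloor,\qquad m=\Big\lfloor\frac{\omega_k}{2M}\Big\rfloor,\qquad \beta=\frac{\omega_k}{2n}.
$$

The other parameters receive, in order, the frequencies

$$
1+\Big\lfloor\frac{i(m-1)}{D-2}\Big\rfloor,\qquad i=0,\dots,D-2. \tag{4}
$$

With $M=4$, this is the default in `fast99` of the R package `sensitivity` and in SALib (Herman and Usher (2017)), up to rounding and the treatment of the highest Fourier coefficient. Our statements refer to the formulas above.

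**THEOREM 4.1.** *Consider the standard rule with $D\ge3$ and $n>4M^2(D-1)$.*

*(i) For fixed $M$ and fixed phases, one finite union of line segments contains the nodes for every $n$ and $k$.*

*(ii) Let $f(\theta)=\cos^2(M\pi\theta_D)$. For every such $n$ and all phases,*

$$
(T_1,\dots,T_D)=(0,\dots,0,1),\qquad(\hat T_1,\dots,\hat T_D)=(1,\dots,1,0).
$$

*(iii) If $D\ge4$, there is $c>0$, depending only on $D$, such that $\mathcal E_k(\mathcal D)\ge c$ for all $n$, $M$, $k$ and phases.*

The function in (ii) is the calibration loss of the model $\zeta(x)+\cos(M\pi\theta_D)$ against noise-free observations of $\zeta$. Part (iii) shows that, for $D\ge4$, letting $M$ grow with $n$ does not make the worst-case error vanish.

The reversal carries over to the bandit of Jeong and Byon (2026). For a fixed $\tau_0>0$, each round of that procedure updates

$$
(\nu_k,\tau_k)\leftarrow\Big(\frac{\tau_k\nu_k+\tau_0\hat T_k}{\tau_k+\tau_0},\ \tau_k+\tau_0\Big).
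$$

Independently for each $k$, it draws $\lambda_k\sim\mathcal N(\nu_k,1/\tau_k)$ and then a weight from $\mathcal N(\lambda_k,1/\tau_0)$ truncated to $[0,1]$. It selects the $d$ parameters with the largest weights, where $1\le d<D$.

**COROLLARY 4.2.** *Suppose that the surrogate equals the loss in Theorem 4.1(ii) in every round and that the standard rule is used. Then the probability of selecting the only influential parameter converges to a limit strictly below $d/D$, its value under uniformly random selection.*

### 4.3. Randomized frequency design.

Three errors must be controlled to reach accuracy $\varepsilon$.

- *Leakage.* Harmonics of a slow parameter cross the cut-off. To limit this, the cut-off must exceed the slow frequencies by a factor of order $\varepsilon^{-1/3}$.
- *Aliasing.* Harmonics of the fast parameter wrap around modulo $n$ and fall below the cut-off. To limit this, $1/\beta$ must have order at least $\varepsilon^{-1/4}$.
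- *Interference.* Small integer frequencies satisfy short linear relations. To avoid these, the largest slow frequency must have order at least $\varepsilon^{-(D-2)/(2D-2)}$.

These requirements multiply, which explains (1). Algorithm 1 meets all three.

---

**Algorithm 1** Randomized frequencies for extended FAST

1. **Input:** a budget $N$, a parameter $k$, and an integer $s$ with $3\le s\le D$ (by default, $s=D$).
2. Set $\varepsilon=N^{-\gamma_s}$, $M=\lceil\varepsilon^{-1/3}\rceil$ and $m=\lceil\varepsilon^{-(s-2)/(2s-2)}\rceil$.
3. Draw independent uniform integers $n\in(N/2,N]$, $\omega_k\in(Mm,2Mm]$ and $\omega_j\in[1,m]$ for $j\ne k$.
4. Set $\beta=\omega_k/(2n)$ and choose any phases.
5. **Output:** the estimator (2).

---

### 4.4. Error bound analysis.

Up to constants, no design improves on Algorithm 1.

**THEOREM 4.3.** *Let $D\ge3$. There are constants $c,C>0$, depending only on $D$, such that for every $N\ge1$,*

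$$
cN^{-\gamma_D}\le\inf_{\mathcal D:\,n\le N}\mathcal E_k(\mathcal D)\le CN^{-\gamma_D}.
$$

*The infimum is over all frequencies, phases and cut-offs. For each $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 with $s=D$ satisfies $\mathcal E_k\le C_{D,\delta}N^{-\gamma_D}$ simultaneously for all phases.*

This limit is specific to the estimator (2). The formula of Jansen (1999) writes $U(f)$ as an integral over $[0,1]^{D+1}$ whose integrand again has bounded mixed second derivatives. Applying the lattice rules of Goda, Suzuki and Yoshiki (2019) to this integrand, to $f$ and to $f^2$, and clipping the resulting ratio to $[0,1]$, gives error $O(N^{-2+\eta})$ in the sense of (3).

One might hope that extended FAST does better on very smooth functions, or after resampling. Consider $R$ curves with common $(n,\omega,\beta)$ and independent phase vectors that are uniform on $[0,1)^D$. The *resampled estimator* averages $\hat U$ and $\hat V$ over the curves and takes their ratio.

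**THEOREM 4.4.** *Let $D\ge3$. There are four polynomials $f_1,\dots,f_4$, of degree at most two in each variable and depending only on $D$ and $k$, such that for all $(n,\omega,\beta)$ and $R\ge1$ the resampled estimator satisfies*

$$
\sum_{i=1}^4E\big[\hat T_k(f_i)-T_k(f_i)\big]^2\ \ge\ c_DR^{-1}n^{-2\gamma_D}\ \ge\ c_D(Rn)^{-2\gamma_D},
$$

*where $c_D>0$.*

By conditioning, the bound $c_DN^{-2\gamma_D}$ also holds when $(n,\omega,\beta)$ is random, independent of the phases, and $Rn\le N$.

Under effect sparsity, the relevant dimension is smaller than $D$.

**COROLLARY 4.5.** *Let $3\le s\le D$. Fix $f\in\mathcal F$ that depends on at most $s-1$ parameters other than $\theta_k$, whose identities need not be known. With probability at least $1-\delta$, Algorithm 1 with input $s$ satisfies*

$$
|\hat T_k-T_k|\le C_{s,\delta}\,\frac{\|f\|^2}{V(f)}\,N^{-\gamma_s},
$$

*where the constant does not depend on $D$.*

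## 5. Examples.

The following examples use the standard rule with $M=4$ and arbitrary phases. The values are derived in Section F.

- **Example I (quadratic loss).** Let $f=(\theta_D-1/2)^2$. As $n\to\infty$, we have $\hat T_D\to255/256$. For every inert parameter,
$$
\hat T_k\to1-\frac{90}{\pi^4}\sum_{\substack{b\ge1\\ b\equiv-1,0,1,2\ (\mathrm{mod}\ 32)}}b^{-4}\approx0.018 .
$$
The bias is therefore modest for this slowly varying loss, but it does not vanish.

- **Example II (no limit).** Let $f=\cos(\pi\theta_1)\cos(4\pi\theta_D)$, so that $T_2=0$. Then $\hat T_2=1/2$ when $\lfloor(n-1)/8\rfloor$ is congruent to 0 or 1 modulo 8, and $\hat T_2=0$ otherwise. The estimate is periodic in the sample size.

Table 1 lists the best exponents attainable after the frequencies are changed.

TABLE 1. *Optimal exponents for extended FAST*

| $D$ | 3 | 4 | 7 | 8 | 30 | $\to\infty$ |
|---|---|---|---|---|---|---|
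| $\gamma_D$ | 6/5 | 12/11 | 1 | 84/85 | 348/371 | 12/13 |

## 6. Conclusion.

Extended FAST with its standard frequencies is inconsistent for total indices. Algorithm 1 restores consistency on $\mathcal F$ without changing the spectral formula, and it attains the best worst-case rate that this formula permits for fixed $D\ge3$. When the formula itself may be changed, a pick-freeze lattice estimator converges faster.

The results concern the arcsine curve and a sharp cut-off. Our constants deteriorate rapidly with $D$, or with $s$ in the sparse case, so the rates do not rank methods at small budgets. We have also not analyzed the error of the surrogate.

## 7. Significance statement.

Sensitivity indices are used to decide which parameters of a simulator deserve attention. A widely used algorithm for these indices can rank parameters incorrectly however many evaluations it is given. This study gives a simple correction and determines, for smooth functions, the best worst-case convergence rate that any choice of the algorithm's frequencies can achieve.

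# SUPPLEMENTARY MATERIAL

Throughout, $q=D-1$, and $c,C$ denote positive constants that depend only on $D$. For $h\in\mathbb Z^D$, we write $h'$ for $h$ with coordinate $k$ removed, and we put $r(h)=\prod_j\max(1,|h_j|)$. The unit vectors are $\mathbf e_j$.

## A. Spectral representation.

For a given design, define

$$
\Lambda=\{\ell\in\mathbb Z^D:\ell\cdot\omega\equiv0\ (\mathrm{mod}\ n)\},\qquad B=\{h\in\mathbb Z^D:\langle h\cdot\omega/n\rangle\le\beta\}\supseteq\Lambda .
$$

Let $n_j$ be the least positive integer with $n_j\mathbf e_j\in\Lambda$. Put

$$
P=\sum_{\ell\in\Lambda\setminus\{0\}}r(\ell)^{-2},\qquad W=\sum_{h_k=0,\ h\notin B}r(h)^{-4}+\sum_{h_k\ne0,\ h\in B}r(h)^{-4}.
$$

The map $\psi$ carries the uniform measure on the torus to the uniform measure on the cube. The Fourier coefficients of $f\circ\psi$ are the real numbers

$$
\tilde f(h)=\int_{[0,1]^D} f(\theta)\prod_j\cos(\pi h_j\theta_j)\,d\theta .
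$$

By Parseval's identity, $V=\sum_{h\ne0}\tilde f(h)^2$ and $U=\sum_{h_k\ne0}\tilde f(h)^2$.

For an integer $a\ne0$, two integrations by parts give

$$
\int_0^1g(x)\cos(\pi ax)\,dx=(\pi a)^{-2}\int_0^1g''(x)\big[(-1)^a-\cos(\pi ax)\big]dx .
$$

Applying this in each coordinate with $h_j\neq0$ yields $|\tilde f(h)|\le\|f\|r(h)^{-2}$. The Fourier series thus converges absolutely, and $c_p=\sum_{h\cdot\omega\equiv p}\tilde f(h)\mathrm e(h\cdot\varphi)$. Consequently,

$$
\hat V=\sum_{\ell\in\Lambda}\mathrm e(\ell\cdot\varphi)\sum_{h\notin\Lambda}\tilde f(h)\tilde f(h-\ell),\qquad
\hat U=\sum_{\ell\in\Lambda}\mathrm e(\ell\cdot\varphi)\sum_{h\notin B}\tilde f(h)\tilde f(h-\ell). \tag{A.1}
$$

**LEMMA A.1.** *For $f\in\mathcal F$ and all phases,*

$$
\Big|\hat V-\sum_{h\notin\Lambda}\tilde f(h)^2\Big|+\Big|\hat U-\sum_{h\notin B}\tilde f(h)^2\Big|\le C\|f\|^2P. \tag{A.2}
$$

*If $f$ depends only on $\theta_j$, then $P$ may be replaced by $n_j^{-2}$ in (A.2). Moreover, $\mathcal E_k\le C(P+W)$.*

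*Proof.* For integers $a$ and $l$, one of $|a|$ and $|a-l|$ is at least $|l|/2$. Applying this coordinatewise gives

$$
\sum_hr(h)^{-2}r(h-\ell)^{-2}\le Cr(\ell)^{-2}.
$$

This bounds the terms with $\ell\ne0$ in (A.1) and proves (A.2). If $f$ depends only on $\theta_j$, then only multiples of $n_j\mathbf e_j$ contribute.

It follows from (A.2) that $|\hat V-V|\le C\|f\|^2P$ and $|\hat U-U|\le C\|f\|^2(P+W)$. The last assertion follows from $0\le\hat T_k\le1$ and the identity

$$
V(\hat T_k-T_k)=(\hat U-U)+\hat T_k(V-\hat V).\qquad\square
$$

## B. Proof of the lower bound in Theorem 4.3.

We measure leakage, aliasing and interference by

$$
L=\max_{j\ne k}\sum_{a\ge1:\ a\mathbf e_j\notin B}a^{-4},\qquad A=\sum_{a\ge1:\ a\mathbf e_k\in B}a^{-4},
$$

$$
I=\max\{r(\ell)^{-2}:\ \ell\in\Lambda\setminus\{0\},\ \ell_k=0\text{ or }\ell'=0\}.
$$

Note that $n_j^{-2}\le I\le1$ for every $j$.

**LEMMA B.1.** *Every design satisfies $\max(L,A,I)\ge cn^{-\gamma_D}$.*

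*Proof.* Let $\varepsilon=\max(L,A,I)>0$. We may assume that $\varepsilon\le8^{-4}$. We may also reduce the frequencies modulo $n$, so that $|\omega_j|\le n/2$. Since $I<1$ and $L<1$, we have $1\le|\omega_j|\le\beta n$ for $j\ne k$. Since $A<1$, we have $\beta<1/2$.

*Aliasing.* Dirichlet's theorem gives an integer $1\le a\le1/\beta$ with $\langle a\omega_k/n\rangle\le\beta$. Hence $A\ge\beta^4$, and

$$
\beta\le\varepsilon^{1/4}\le1/8 .
$$

*Leakage.* Fix $j\ne k$ and put $\mu=\beta n/|\omega_j|\ge1$. The interval $(\mu,3\mu]$ contains at least $\mu$ integers $a$. Each satisfies $\beta<a|\omega_j|/n\le3\beta<1/2$, so $a\mathbf e_j\notin B$. Thus $\varepsilon\ge\mu(3\mu)^{-4}$, and therefore

$$
m:=\max_{j\ne k}|\omega_j|\le\beta n(81\varepsilon)^{1/3}\le5n\varepsilon^{7/12}. \tag{B.1}
$$

*Interference.* We use Siegel's argument. Let $H=\lfloor(qm)^{1/(q-1)}\rfloor\ge1$. The form $h'\cdot\omega'$ takes at most $qmH+1$ values on $\{0,\dots,H\}^q$, whereas $(H+1)^q>qm(H+1)\ge qmH+1$. Two points share a value. Their difference gives a nonzero $\ell\in\Lambda$ with $\ell_k=0$ and $r(\ell)\le H^q$. Hence $\varepsilon\ge(qm)^{-2q/(q-1)}$.

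Combining this with (B.1) gives

$$
5qn\ge\varepsilon^{-7/12-(q-1)/(2q)}=\varepsilon^{-1/\gamma_D}.\qquad\square
$$

We next show that the three errors cannot cancel in the ratio (2). We use the quadratic polynomial

$$
\chi(x)=1-\frac{\pi^2}6+\frac{\pi^2}2(1-x)^2=1+2\sum_{a\ge1}\frac{\cos(\pi ax)}{a^2},\qquad0\le x\le1,
$$

whose coefficients are $\tilde\chi(a)=\max(1,|a|)^{-2}$.

**LEMMA B.2.** *Every design satisfies $\mathcal E_k\ge c\max(L,A,I)$.*

*Proof.* Let $\ell$ attain $I$, and define

$$
b(\theta)=\prod_{\sigma\in\{-1,1\}^D}\sin^2\Big(\pi\Big[\frac12\sum_j\sigma_j\ell_j\theta_j-\ell\cdot\varphi\Big]\Big).
$$

Then $0\le b\le1$ and $\|b\|\le Cr(\ell)^2=C/I$. Also, $b$ depends only on the coordinates where $\ell_j\neq0$. Since $\psi(u_j)/2\equiv\pm u_j$ modulo one,

$$
b(\psi(u))=\prod_\sigma\sin^2\Big(\pi\Big[\sum_j\sigma_j\ell_ju_j-\ell\cdot\varphi\Big]\Big).
$$

At $u=t\omega/n+\varphi$, the factor with $\sigma=(1,\dots,1)$ is zero. So $b$ vanishes at every node. Because $\ell\ne0$, the logarithm of each factor has integral $-\log4$ over the torus.

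Put $z_i=\sqrt2\cos(\pi\theta_i)$ and fix $j\ne k$. Let $z=z_j$ if $\ell_k=0$, and let $z=z_k$ if $\ell'=0$. Jensen's inequality gives

$$
\int bz^2\ge\exp\Big(\int\log b+\int\log z^2\Big)=\tfrac12\,4^{-2^D}.
$$

Since $z$ has mean zero and variance one,

$$
v:=V(z+Ibz)=1+2I\int bz^2+I^2V(bz)\in[1+cI,\ 4].
$$

The functions $z_j+z_k$ and $z_j+z_k+Ibz$ agree at every node, so they receive the same estimate. Both have norm at most $C$ and variance at least two. Each is a function of $\theta_k$ plus a function of $\theta_{-k}$. The first has total index $1/2$, and the second has total index $1/(1+v)$ or $v/(1+v)$. These indices differ by at least $cI$. Hence $\mathcal E_k\ge cI$.

Now take $f=\chi(\theta_j)$, where $j\ne k$ attains $L$. Its total index is zero, so $\hat U=\hat T_k\hat V\le C\mathcal E_k$. Lemma A.1 gives $\hat U\ge2L-CI$. Thus $L\le C\mathcal E_k$.

Finally, take $f=\chi(\theta_k)$. Its total index is one, so $\hat V-\hat U\le C\mathcal E_k$. Lemma A.1 gives

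$$
\hat V-\hat U\ge\sum_{h\in B\setminus\Lambda}\tilde f(h)^2-CI\ge2A-Cn_k^{-4}-CI .
$$

Thus $A\le C\mathcal E_k$. $\square$

Lemmas B.1 and B.2 prove the lower bound.

## C. Proof of the upper bound in Theorem 4.3 and of Corollary 4.5.

Consider Algorithm 1 with $s=D$. Since $\mathcal E_k\le1$, we may assume that $N$ is large. By Lemma A.1, it suffices to bound $W$ and $P$ by constant multiples of $\varepsilon=N^{-\gamma_D}$. Neither quantity involves the phases.

**LEMMA C.1.** *For large $N$, every outcome of Algorithm 1 satisfies $W\le C\varepsilon$.*

*Proof.* Put $x=\omega_k/n=2\beta$. By (1),

$$
x\le4Mm/N\le16\varepsilon^{1/4}\le1/2 .
$$

The vectors with $|h'|_\infty>M/(2q)$ contribute at most $CM^{-3}\le C\varepsilon$ to $W$. Every other vector satisfies $|h'\cdot\omega'|\le Mm/2<\beta n$.

If such a vector has $h_k=0$, it lies in $B$ and contributes nothing. If it has $h_k\ne0$ and lies in $B$, then $\langle h_kx\rangle<x$. Hence $|h_k-i/x|<1$ for some integer $i$, which must be nonzero. For each $i$ there are at most two such $h_k$, and they satisfy $|h_k|\ge|i|/(2x)$. Their total contribution is at most $Cx^4\le C\varepsilon$. $\square$

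The next lemma is what removes logarithmic factors from the rate. An integer vector is *primitive* if its entries have greatest common divisor one.

**LEMMA C.2.** *Let $\omega'$ be uniform on $\{1,\dots,m\}^q$, where $q\ge2$. For primitive $\ell'\in\mathbb Z^q$,*

$$
\Pr(\ell'\cdot\omega'=0)\le\frac{C}{m|\ell'|_\infty}+\frac{\mathbb 1(q\ge3)}{m^2}. \tag{C.1}
$$

*Moreover, for $X\ge1$,*

$$
\sum_{\ell'\in\mathbb Z^q\setminus\{0\}:\ r(\ell')\le X}\frac1{|\ell'|_\infty}\le CX^{1-1/q}. \tag{C.2}
$$

*Proof.* The integer points of the hyperplane orthogonal to a primitive $\ell'$ form a lattice $\Gamma$ of covolume $|\ell'|_2$. Let $G=\Gamma\cap[1,m]^q$.

Suppose that $G$ spans the hyperplane. Rounding coordinates in a basis chosen from $G$ shows that every point of the hyperplane is within $Cm$ of $\Gamma$. The Voronoi cells of $\Gamma$ centered at the points of $G$ therefore lie in a ball of radius $Cm$. Comparing volumes gives $|G|\le Cm^{q-1}/|\ell'|_2$.

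Otherwise, $G$ lies in a subspace of dimension $q-2$. Some $q-2$ coordinates determine a point of that subspace, so $|G|\le m^{q-2}$. If $q=2$, the subspace is $\{0\}$ and $G$ is empty. Dividing by $m^q$ proves (C.1).

For $0\le\lambda<1$, the number of vectors with $|\ell'|_\infty=H$ and $r(\ell')\le X$ is at most

$$
2q\sum_{y\in\mathbb Z^{q-1},\ |y|_\infty\le H}\Big(\frac X{Hr(y)}\Big)^\lambda\le C_\lambda X^\lambda H^{q-1-q\lambda}.
$$

Take $\lambda=0$ for $H\le X^{1/q}$ and $\lambda=1-1/(2q)$ otherwise. The sum in (C.2) is then at most

$$
C\sum_{H\le X^{1/q}}H^{q-2}+CX^{1-1/(2q)}\sum_{H>X^{1/q}}H^{-3/2}\le CX^{1-1/q}.\qquad\square
$$

**LEMMA C.3.** *With probability at least $1-\delta$, Algorithm 1 satisfies $P\le C_{D,\delta}\,\varepsilon$.*

*Proof.* Put $\rho=\varepsilon^{-1/2}$. The definitions of $M$ and $m$, together with (1), give

$$
m\ge\rho^{1-1/q},\qquad Mm\ge\rho^{7/6},\qquad N\ge\rho^{5/3},\qquad m^2\ge\rho^{7/6}\ \text{ if }q\ge3. \tag{C.3}
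$$

Let $\Lambda^*$ consist of the nonzero $\ell\in\Lambda$ that are primitive or satisfy $\ell\cdot\omega\ne0$. Every other nonzero element of $\Lambda$ equals $a\ell$ for an integer $a\ge2$ and some $\ell\in\Lambda^*$. Since $r(a\ell)\ge ar(\ell)$,

$$
P\le\frac{\pi^2}6\sum_{\ell\in\Lambda^*}r(\ell)^{-2}.
$$

Let $Z(X)$ count the $\ell\in\Lambda^*$ with $r(\ell)\le X$. It is zero for $X<1$. For $X\ge1$, the number of integer vectors with $r(\ell)\le X$ is at most $\sum_\ell(X/r(\ell))^{13/12}\le CX^{13/12}$. We bound $EZ(X)$ in three cases.

(a) *$\ell\cdot\omega\ne0$.* Given $\omega$, the integer $n$ must divide $\ell\cdot\omega$, whose absolute value is at most $CXN$. A positive integer $y$ has $O(y^{1/12})$ divisors (Hardy and Wright (2008), Theorem 315). The probability is therefore at most $CX^{1/12}N^{-11/12}$. This case contributes at most $CX^{7/6}N^{-11/12}$.

(b) *$\ell\cdot\omega=0$ and $\ell_k\ne0$.* Given $\omega'$, at most one value of $\omega_k$ satisfies the equation. This case contributes at most $CX^{13/12}/(Mm)$.

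(c) *$\ell\cdot\omega=0$ and $\ell_k=0$.* Here $\ell'$ is primitive. By Lemma C.2, this case contributes at most $CX^{1-1/q}/m+C\,\mathbb 1(q\ge3)X^{13/12}/m^2$.

Using (C.3), we obtain for all $X>0$

$$
EZ(X)\le C\big[(X/\rho)^{1-1/q}+(X/\rho)^{7/6}\big].
$$

Choose $\kappa=\kappa(D,\delta)>0$ so small that $EZ(\kappa\rho)\le\delta/2$. Then $Z(\kappa\rho)=0$ with probability at least $1-\delta/2$. Both exponents in the last display are below two, so

$$
E\sum_{\ell\in\Lambda^*:\ r(\ell)>\kappa\rho}r(\ell)^{-2}\le\sum_{i\ge0}(2^i\kappa\rho)^{-2}\,EZ(2^{i+1}\kappa\rho)\le C_{D,\delta}\,\rho^{-2}.
$$

Markov's inequality at level $\delta/2$ completes the proof. $\square$

Lemmas A.1, C.1 and C.3 prove the assertion about Algorithm 1. Taking $\delta=1/2$ gives the upper bound on the infimum, which completes the proof of Theorem 4.3.

For Corollary 4.5, choose $s$ coordinates that include $k$ and all those on which $f$ depends. The estimator involves only their frequencies and phases. These frequencies, together with $n$ and $\beta$, have exactly the law produced by Algorithm 1 in dimension $s$. Theorem 4.3 in that dimension gives the claim. $\square$

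## D. Proof of Theorem 4.4.

Obtain $g_0$ from $\prod_{j\ne k}\chi(\theta_j)$, and $g_1$ from $\chi(\theta_k)$, by centering and scaling to variance one. Their coefficients are nonnegative. More precisely, $\tilde g_0(h)$ is a positive constant times $r(h)^{-2}$ for nonzero $h$ with $h_k=0$, and it vanishes otherwise. The same holds for $\tilde g_1(h)$ with the condition $h'=0$.

The four polynomials are $g_0$, $g_1$, $g_0+g_1$ and $g_0-g_1$. Their total indices are $0$, $1$, $1/2$ and $1/2$. Let $S^2$ be the sum of their mean squared errors.

First suppose that $\mathbf e_k\in\Lambda$. Then $g_1$ is constant on each curve, so $g_0+g_1$ and $g_0$ receive the same estimate, and $S\ge1/4$. The same bound holds if $\mathbf e_j\in\Lambda$ for all $j\ne k$, by comparing $g_0+g_1$ with $g_1$. We may thus assume that $\mathbf e_k\notin\Lambda$ and that $\mathbf e_j\notin\Lambda$ for some $j\ne k$.

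Let $\hat U$ and $\hat V$ now denote averages over the curves, and put

$$
\Delta(f)=\hat U(f)-T_k(f)\hat V(f)=\hat V(f)\big(\hat T_k(f)-T_k(f)\big).
$$

For each of the four polynomials, $\hat V\le C$, and hence $E\Delta(f)^2\le CS^2$. Both $\hat U$ and $\hat V$ are quadratic forms. The parallelogram identity therefore gives

$$
Y:=\hat V(g_1)-\hat V(g_0)=\Delta(g_0+g_1)+\Delta(g_0-g_1)-2\Delta(g_0)-2\Delta(g_1).
$$

It follows that $EY^2\le CS^2$.

Let $\ell$ attain $I$, and suppose that $\ell_k=0$. For a single curve, regard (A.1) as a Fourier series in $\varphi$. The coefficient of $\mathrm e(\ell\cdot\varphi)$ in $\hat V(g_1)$ is zero. In $\hat V(g_0)$ it is at least

$$
\tilde g_0(\mathbf e_j)\,\tilde g_0(\mathbf e_j-\ell)\ge cI,
$$

because $\mathbf e_j-\ell\ne0$ and $r(\mathbf e_j-\ell)\le2r(\ell)$. If instead $\ell'=0$, exchange $g_0$ with $g_1$ and use $\mathbf e_k$. Parseval's identity and the independence of the curves give $\operatorname{Var}Y\ge cI^2/R$. Thus $I\le C\sqrt R\,S$.

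Taking expectations in (A.1) leaves only the term $\ell=0$. Hence

$$
E\Delta(g_0)=\sum_{h\notin B}\tilde g_0(h)^2\ge cL,\qquad -E\Delta(g_1)=\sum_{h\in B\setminus\Lambda}\tilde g_1(h)^2\ge cA-CI .
$$

We conclude that $\max(L,A,I)\le C\sqrt R\,S$. Lemma B.1 gives the first inequality of the theorem. The second holds because $2\gamma_D>1$. $\square$

## E. Proofs of Theorem 4.1 and Corollary 4.2.

*Part (i).* Fix $k$ and put $Q=4M^2(D-2)$. Replacing $n$ by $n+Q$ increases $\omega_k$ by $2M(D-2)$ and $m$ by $D-2$. It therefore increases the $i$th frequency in (4) by $i$. So $\omega(n+Q)=\omega(n)+u$ for a fixed integer vector $u$.

It follows that $z=Q\omega(n)-nu$ depends only on $n$ modulo $Q$. Now

$$
\frac{t\,\omega(n)}n=\frac{t\,u}Q+\frac t{Qn}\,z,\qquad0\le\frac t{Qn}\le\frac1Q .
$$

Modulo one, the first term takes at most $Q$ values, and $z$ takes at most $Q$ values. All points $t\omega/n+\varphi$ thus lie on finitely many fixed segments of the torus. The piecewise affine map $\psi$ sends each of them to finitely many segments. Taking the union over $k$ proves (i).

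*Part (ii).* Along the curve,

$$
f(\theta^{(t)})=\tfrac12+\tfrac12\cos\big(2\pi\cdot2M(t\omega_D/n+\varphi_D)\big).
$$

This is a constant plus a single tone of frequency $2M\omega_D$ modulo $n$. The condition on $n$ gives $m\ge2$, and hence $\omega_k\ge4M$.

If $k=D$, then $1\le n-2M\omega_k\le2M\le\omega_k/2$. The tone does not exceed the cut-off, so $\hat T_D=0$.

If $k<D$, then $\omega_D=m$ and

$$
\omega_k/2\le\omega_k-2M<2Mm\le\omega_k<n/2 .
$$

The tone has positive energy and lies above the cut-off, so $\hat T_k=1$.

*Part (iii).* Put $y=(m-1)/(D-2)$. The first three frequencies in (4) are $v_0=1$, $v_1=1+\lfloor y\rfloor$ and $v_2=1+\lfloor2y\rfloor$. They satisfy $2v_1-v_2-av_0=0$ for some $a\in\{0,1\}$. This gives $\ell\in\Lambda$ with $\ell_k=0$ and $r(\ell)=2$. Hence $I\ge1/4$, and Lemma B.2 applies. $\square$

*Corollary 4.2.* By part (ii), the reward vector is $(1,\dots,1,0)$ in every round. The vector $(\nu_k)$ converges to it and $\tau_k\to\infty$. The weights therefore converge in distribution to independent truncated normal variables with these locations. Ties have probability zero, so the selection probabilities converge as well.

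The ratio of the density with location one to the density with location zero is proportional to $\exp(\tau_0w)$. The former law is thus strictly stochastically larger. In the limit, the conditional probability of selecting parameter $D$ is strictly increasing in its weight. The limiting probability is therefore smaller than it would be if all locations were one. By symmetry, that value is $d/D$. $\square$

## F. Calculations for Section 5.

With $M=4$, write $\omega_k=8m+i$ and $n=8\omega_k+i'$, where $0\le i\le7$ and $1\le i'\le8$. Then $n=64m+y$ with $y=8i+i'\in[1,64]$, and the cut-off frequency is $\beta n=4m+i/2$.

*Example I.* We have

$$
(\theta_D-1/2)^2=\frac1{12}+\frac1{\pi^2}\sum_{b\ge1}\frac{\cos(2\pi b\theta_D)}{b^2}.
$$

For every $k$ we have $\gcd(n,\omega_D)\le64$, so $n_D\to\infty$. By Lemma A.1, $\hat T_k$ equals, up to $o(1)$, the share of $\sum_bb^{-4}=\pi^4/90$ carried by those $b$ with $2b\mathbf e_D\notin B$. By dominated convergence, it suffices to classify each fixed $b$ for large $n$.

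If $k=D$, then $\omega_D/n\to1/8$ and $\beta\to1/16$. Thus $2b\mathbf e_D\in B$ for large $n$ exactly when 4 divides $b$. The limit is $1-4^{-4}$.

If $k<D$, then $\omega_D=m$. Write $b=32a+b_0$ with $a\ge0$ and $-15\le b_0\le16$. Then $2bm\equiv2b_0m-ay$ modulo $n$. For large $n$, this frequency is within the cut-off if $b_0\in\{-1,0,1,2\}$, and beyond it if $|b_0|\ge3$. If $b_0=-2$, then $a\ge1$ and $ay>i/2$, so it is again beyond the cut-off. This gives the stated limit.

*Example II.* For $k=2$ we have $\omega_1=1$ and $\omega_D=m$. The output consists of two tones of equal energy, at the frequencies $4m-1$ and $4m+1$ in $(0,n/2)$. The first is always within the cut-off. The second exceeds it exactly when $i\in\{0,1\}$. $\square$
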